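# The Worst-Case Noise Amplification Exponent of Basis Pursuit in Alltop Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the absence of noise, a radar transmitting the Alltop sequence of prime length $N$ recovers most scenes of $K\le cN/\log N$ targets by Basis Pursuit. We determine how far this extends to worst-case bounded noise. For most scenes the $\ell_2$ error is at most $C(1+\sqrt K/N^{1/4})$ times the noise level. We construct noise for which every minimizer attains this bound within a factor $N^{\delta}$. This holds for any fixed $\delta>0$ and large $N$, provided $K\ge N^{1/2+\delta}$ and the noise level is at most $N^{-\delta}\sqrt K$. Thus Basis Pursuit with the Alltop sequence loses stability near $K=\sqrt N$ even on random scenes, whereas a random pulse remains stable up to nearly $N$ targets.

**Index Terms**—Compressed sensing, radar, Alltop sequence, Basis Pursuit, adversarial noise, lower bounds.

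## I. Introduction

Radar receivers operate amid interference, some of it deliberate. A method of reconstruction should therefore keep small disturbances of the echo from producing strong false targets. Herman and Strohmer [1] proposed transmitting the Alltop sequence [2] and reconstructing an $N\times N$ delay-Doppler grid by Basis Pursuit (BP). They proved exact recovery of every scene with fewer than $(\sqrt N+1)/2$ targets, and of most scenes with on the order of $N/\log N$ targets. They proved a noisy version of the first result and remarked that the second also has one. They further suggested that a white-noise pulse would perform similarly.

We prove a noisy version of the second result and show that its exponent cannot be improved. The noise is amplified by roughly $\sqrt K/N^{1/4}$. In this respect the Alltop sequence is polynomially worse than a random pulse.

Three features of the lower bound should be noted. (1) It applies to every minimizer, so no choice of solver avoids it. (2) The scene is typical, and only the noise is adversarial. Under an energy constraint, a single interfering waveform works for almost all scenes. (3) The construction is arithmetic and works for every sufficiently large prime.

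Section II reviews earlier work. Section III states the results, and Section IV interprets them for radar. All proofs are in the Appendix.

### A. Notation

Throughout, $N\ge5$ is prime and $\chi(x)=\exp(2\pi\mathrm ix)$. The distance from $x$ to the nearest integer is $\|x\|_{\mathbb T}$. A set used as a subscript restricts a vector, or the columns of a matrix, to that set. The operator norm is $\|\cdot\|$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on the fixed parameters $\delta$ and $R$ below. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$, uniformly over the stated ranges of the other parameters.

## II. Compressed Sensing with Noise

Suppose a $K$-sparse vector is measured with noise of Euclidean norm at most $\eta$. If the dictionary has the restricted isometry property of order $2K$ with a small enough constant, BP has error $O(\eta)$ [3], [4]. Krahmer, Mendelson and Rauhut [5, Thm. 1.3] established this property for the time-frequency shifts of a random sign pulse when $K\le c'N/\log^4N$. For the Alltop sequence, coherence gives stability only up to $K$ of order $\sqrt N$ [1], [6].

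Beyond that point, recovery in [1] rests on Tropp's analysis of random supports [7], which uses a dual certificate of the kind introduced by Fuchs [8]. Certificates give error bounds of order $\sqrt K\eta$; see [4, Ch. 4]. One would like to know how much of this extra factor is real.

The closest work on that question is by Krahmer and Stöger [9], for blind deconvolution and matrix completion. They construct distant feasible points whose objective value is no larger than that of the true signal. As they explain [9, Remark 3.4], these points are typically not minimizers. We borrow their idea of paying for a perturbation by shrinking the true signal. Controlling the minimizers requires a different perturbation and a dual argument.

A related question concerns BP run with an equality constraint although noise is present. Wojtaszczyk [10] proved that Gaussian matrices then have bounded amplification, by means of the quotient property. Brugiapaglia and Adcock [11] treat structured random matrices. Theorem 1 below finds the corresponding exponent for the Alltop dictionary on an empty scene.

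## III. Noise Amplification by Basis Pursuit

### A. Problem Formulation

The Alltop dictionary $\Phi\in\mathbb C^{N\times N^2}$ has the atoms

$$\varphi_{k,l}(n)=N^{-1/2}\chi\big(((n-k)^3+ln)/N\big),\qquad k,l,n\in\mathbb Z_N .$$

For a scene $s$ we observe $y=\Phi s+e$. Put $\|x\|_{(2)}=\|x\|_2$ and $\|x\|_{(\infty)}=\sqrt N\|x\|_\infty$. For $p\in\{2,\infty\}$, let $s^\star$ denote any solution of

$$\min\|x\|_1\quad\text{s.t.}\quad\|\Phi x-y\|_{(p)}\le\eta. \tag{1}$$

The case $p=2$ is the usual energy constraint. The case $p=\infty$ is the program used in [1], with the bound $\eta/\sqrt N$ on each sample. We call $e$ *admissible* if $\|e\|_{(p)}\le\eta$. In both cases this implies $\|e\|_2\le\eta$.

As in [1], a *random scene* has a uniformly chosen support $S$ of size $K$. Its nonzero entries are independent standard complex Gaussians.

### B. The Chirp Form of the Dictionary

Let $U$ have the columns $u_{a,b}(n)=N^{-1/2}\chi((an^2+bn)/N)$. Expanding the cube gives the known equivalence (see [12])

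$$\varphi_{k,l}(n)=\chi(n^3/N)\,\chi(-k^3/N)\,u_{-3k,\,3k^2+l}(n).$$

Hence $\Phi$ and $U$ differ by row phases, column phases and a permutation of the columns. These preserve our norms and the law of a random scene, so the proofs may use $U$.

For each $a$, the vectors $u_{a,b}$ form an orthonormal basis. Inner products between different bases have modulus $N^{-1/2}$. Consequently $UU^*=NI$, and

$$\|x\|_2^2\le\|Ux\|_2^2+N^{-1/2}\|x\|_1^2\qquad\text{for all }x. \tag{2}$$

### C. Noise Amplification: Theory

We begin with a receiver that makes no allowance for noise. Here $y$ may be viewed as interference arriving from an empty scene.

**Theorem 1.** *Let $\eta=0$. For every $y$, all solutions of (1) satisfy $\|s^\star\|_2\le(1+\sqrt N)^{1/2}\|y\|_2$. For each $\delta>0$ and every sufficiently large prime $N$, there is a $y\ne0$ for which all solutions satisfy*

$$\|s^\star\|_2\ge N^{1/4-\delta}\|y\|_2 .$$

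Next suppose that the receiver has a valid bound on the noise. The following theorem extends [1, Thm. 2] to this case and improves the generic factor $\sqrt K$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $s$ be a random scene with $K\le cN/\log N$. Then w.h.p., for both values of $p$, every $\eta\ge0$ and every admissible $e$, all solutions of (1) satisfy*

$$\|s^\star_{S^c}\|_1\le5\sqrt K\,\eta,\qquad \|s^\star-s\|_2\le C\Big(1+\frac{\sqrt K}{N^{1/4}}\Big)\eta .$$

Our main result is that both bounds are attained, up to an arbitrarily small power of $N$.

**Theorem 3.** *Fix $\delta\in(0,1/2)$ and $p\in\{2,\infty\}$, and let $N$ be large. Let $s$ be a random scene, and suppose*

$$N^{1/2+\delta}\le K\le cN/\log N,\qquad 0<\eta\le N^{-\delta}\sqrt K .$$

*There is a nonrandom set $\Gamma$ of at most $N^{1/2+\delta}$ grid points such that the following holds w.h.p. The set $\Gamma$ contains no target, and for some admissible $e$ all solutions of (1) satisfy*

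$$\|s^\star_\Gamma\|_1\ge N^{-\delta}\sqrt K\,\eta,\qquad \|s^\star-s\|_2\ge N^{-\delta}\frac{\sqrt K}{N^{1/4}}\,\eta .$$

*For $p=2$ the vector $e$ can be taken nonrandom, with $\|e\|_2=\eta$.*

Thus, for $K\asymp N^\gamma$ with $1/2<\gamma<1$ and noise levels in the stated range, the worst-case amplification is $N^{\gamma/2-1/4+o(1)}$.

***Remark.*** For $p=\infty$ our noise depends on the locations and phases of the targets, though not on their magnitudes.

## IV. Radar

### A. Comparison with a Random Pulse

Take $K=\lfloor N/\log^5N\rfloor$. The scene and its echo both have energy of order $K$ w.h.p. Choose $\eta^2=KN^{-0.49}$, so that the signal-to-noise ratio is at least of order $N^{0.49}$.

With a random sign pulse, the results of [3]–[5] give relative error $O(N^{-0.245})$ w.h.p., for every admissible noise. With the Alltop sequence, Theorem 3 with $\delta=0.001$ gives admissible noise for which

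$$\|s^\star-s\|_2/\|s\|_2\to\infty .$$

The reconstruction is then worse than reporting an empty scene, although the signal-to-noise ratio grows polynomially.

### B. The Interfering Waveform

The interference comes from the echo of a *ghost scene*, most of whose amplitude lies on about $\sqrt N$ grid points. This echo must be very weak, yet have no appreciably cheaper explanation in the $\ell_1$ norm.

On a suitable range of samples, a chirp modulo $N$ imitates a chirp modulo a product of $R$ small primes. Its phase there is close to a positive definite quadratic form in $R$ variables. As in Behrend's construction [13], such a form has a short range compared with the number of lattice points involved. A few chirp rates therefore suffice to cancel the echo almost everywhere. What remains is a sparse train of impulses, and we show that all of its nearly cheapest representations concentrate on one small set of atoms.

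Herman and Strohmer note that the standard basis can be adjoined to $\Phi$ without increasing the coherence, but find no role for it in radar. Our example suggests one. The impulse train is very cheap in that basis, so our lower-bound argument breaks down for the enlarged dictionary. We do not know whether some other waveform defeats it.

## V. Discussion

Randomizing the scene lets Alltop radar pass the square-root bottleneck for exact recovery. Theorems 2 and 3 show that it does not do so for stable recovery by BP. The amplification is bounded for $K=O(\sqrt N)$ and polynomially large for $N^{1/2+\delta}\le K\le cN/\log N$.

The lower bounds concern BP and worst-case noise. They make no claim about white receiver noise or about other reconstruction methods. They are also asymptotic, and our unoptimized constants require $N$ far beyond practical sizes. Whether the factors $N^{-\delta}$ can be removed is open.

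## Appendix: Proof of the Theorems

We use the scalar inequalities of Hoeffding and Bernstein, the prime number theorem for arithmetic progressions, and the following two results.

**Proposition 1** ([7, Thm. B], specialized to $U$). *There is an absolute constant $c_1>0$ such that, for $0<x<1$, the condition $\sqrt{(K\log K)/N}+K/N\le c_1x$ implies $\mathbb P\{\|U_S^*U_S-I\|\ge x\}\le1/K$.*

**Proposition 2** (matrix Chernoff bound [14]). *Let $Y_i$ be independent positive semidefinite $N\times N$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i\|\le\mu$. For $x\ge3\mu$, we have $\mathbb P\{\|\sum_iY_i\|\ge x\}\le N(3\mu/x)^{x/b}$.*

Assume from now on that $K\le cN/\log N$, with $c$ a sufficiently small absolute constant. Use Gershgorin's theorem for $K\le\sqrt N/6$ and Proposition 1 otherwise. This gives

$$\|U_S^*U_S-I\|\le1/6\quad\text{w.h.p.} \tag{3}$$

We often label atoms by a single index. We draw the support as independent uniform indices $j_1,\dots,j_K$, which is harmless because a repetition has probability at most $K^2/N^2\to0$. The target phases $\sigma=(\sigma_1,\dots,\sigma_K)$ are uniform and are independent of the indices and the magnitudes.

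### A. A Dual Certificate

The first lemma is a form of the design property of mutually unbiased bases [15].

**Lemma 1.** *Let $u$ be a uniformly random column of $U$ and let $T$ be Hermitian. Then $u^*Tu$ has mean $\operatorname{tr}T/N$ and variance at most $\|T\|_F^2/N^2$. In particular, $\mathbb E|u^*x|^4\le2\|x\|_2^4/N^2$.*

*Proof.* The mean follows from $UU^*=NI$. For each of the $N$ bases, consider the traceless matrices that are diagonal in it. These spaces are mutually orthogonal, because $|u_k^*u_l|^2=1/N$ between different bases. Apply Bessel's inequality to $T_0=T-(\operatorname{tr}T/N)I$. It gives $\sum_k(u_k^*T_0u_k)^2\le\|T_0\|_F^2\le\|T\|_F^2$. For the last claim take $T=xx^*$. ∎

**Lemma 2.** *Let $V$ be a nonrandom subspace of dimension $d\le N/\log^3N$, with orthogonal projection $P$. Let $g_0\in V$ be nonrandom, with $\|U^*g_0\|_\infty\le2$. Put $\Psi=(I-P)U_S$ and $H=\Psi^*\Psi$. Then w.h.p. $\|H-I\|\le1/3$, and*

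$$h=g_0+\Psi H^{-1}(\sigma-U_S^*g_0) \tag{4}$$

*satisfies $U_S^*h=\sigma$, $h-g_0\perp V$, and $|u_k^*(h-g_0)|\le1/32$ for all $k\notin S$.*

*Proof.* By Lemma 1 and Chebyshev's inequality, $\mathbb P\{\|Pu\|_2^2>1/\log N\}\lesssim1/(N\log N)$. So w.h.p. no target exceeds this level. Apply Proposition 2 to the matrices $Pu_{j_i}u_{j_i}^*P$, each replaced by zero when its norm exceeds $1/\log N$. With $\mu=K/N$ we get $\|PU_S\|^2\le1/6$ w.h.p. Together with (3), this bounds $H-I$. The first two properties of $h$ follow from (4), since $U_S^*\Psi=H$.

For the last property we add the targets one at a time. Let $\Pi_i$ project onto $V+\operatorname{span}(u_{j_1},\dots,u_{j_i})$. Its rank is at most $N/\log N$. Call step $i$ *regular* if

$$\|\Pi_{i-1}u_{j_i}\|_2^2\le\tau:=(\log N)^{-1/2}.$$

By Lemma 1, a step is irregular with conditional probability at most $4/N$. Hence all steps are regular w.h.p.

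Set $h_0=g_0$. At step $i$, write $u=u_{j_i}$ and $\tilde u=(I-\Pi_{i-1})u$. If the step is regular and $\|U^*h_{i-1}\|_\infty\le3$, put

$$h_i=h_{i-1}+(\sigma_i-u^*h_{i-1})\,\tilde u/\|\tilde u\|_2^2 .$$

Otherwise put $h_i=h_{i-1}$. In either case $h_i$ lies in the range of $\Pi_i$.

Fix an index $k$ and $\omega\in\{\pm1,\pm\mathrm i\}$. Let $\xi_i=\operatorname{Re}\,\omega u_k^*(h_i-h_{i-1})$ if $j_i\ne k$, and let $\xi_i=0$ otherwise. Condition on the past. We may assume $\|U^*h_{i-1}\|_\infty\le3$, since otherwise $\xi_i=0$. With $x=(I-\Pi_{i-1})u_k$ we have $u_k^*\tilde u=x^*u$, and so

$$|\xi_i|\le8|x^*u|,\qquad|\xi_i|\le8(N^{-1/2}+\sqrt\tau)=o(1).$$

Lemma 1 gives $\mathbb E\xi_i^2\le64/N$ and $\mathbb E|\xi_i|^3\lesssim N^{-3/2}$.

To bound the mean, let $Y=\|\tilde u\|_2^{-2}$ if the step is regular and $j_i\ne k$, and let $Y=0$ otherwise. Put $Y_0=(1-\operatorname{tr}\Pi_{i-1}/N)^{-1}$. Lemma 1 and the bound on irregular steps give $\mathbb E(Y-Y_0)^2\lesssim1/N$. Moreover $\mathbb E\sigma_i=0$, and $\mathbb E(x^*u)(u^*h_{i-1})=x^*h_{i-1}/N=0$. By Cauchy–Schwarz,

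$$|\mathbb E\xi_i|\le\big|\mathbb E\,(Y-Y_0)(x^*u)(u^*h_{i-1})\big|\lesssim1/N .$$

Take $\lambda=256\log N$. Since $\exp(\lambda|\xi_i|)\le N^{o(1)}$, Taylor's formula gives

$$\mathbb E\exp(\lambda\xi_i)\le1+O(\lambda/N)+32\lambda^2/N+N^{-3/2+o(1)}\le\exp(33\lambda^2/N).$$

For small $c$, the maximal inequality for nonnegative supermartingales yields

$$\mathbb P\Big\{\max_{i\le K}(\xi_1+\dots+\xi_i)\ge\tfrac1{64}\Big\}\le N^{-4}\exp(33\lambda^2K/N)\le N^{-3}.$$

Take a union bound over the $4N^2$ pairs $(k,\omega)$, and suppose that all steps are regular. By induction on $i$, no update is skipped. Indeed, $u_k^*h_i$ equals the prescribed phase for each index already drawn, and it is within $1/32$ of $u_k^*g_0$ for every other index. Finally, $h_K-g_0$ lies in the range of $\Psi$ and $U_S^*h_K=\sigma$. Hence $h_K=h$. ∎

### B. The Ghost Scene

**Lemma 3.** *Fix an integer $R\ge2$. Let $X$ be sufficiently large, and let $W\ge X$ be a power of two with*

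$$X^{R+2}W^2\le N<4X^{R+2}W^2. \tag{5}$$

*There are $z\in\mathbb C^{N^2}$, $g\in\mathbb C^N$ and $\theta\asymp1/X$ such that, with $v=Uz$:*

1. *$\|z\|_1=1$, $\ \|v\|_1\lesssim X^{1/2}W/\sqrt N$, and $\|v\|_2^2\lesssim X^{1/2}W/N$.*
2. *$g$ is supported on a set $E$ of size $2^RW$. It satisfies $\|g\|_2^2\le N/W$, $\ \|U^*g\|_\infty\le1$, and $g^*v\ge1-\theta/4$.*
3. *The sets $\Gamma=\{k:|u_k^*g|>1-\theta\}$ and $\Gamma_0=\{k:|u_k^*g|>15/16\}$ satisfy*

$$|\Gamma|\lesssim X^{5/2}\sqrt N,\qquad|\Gamma_0|\lesssim X^2N/W .$$

*Proof. Step 1: a positive definite phase.* Choose distinct primes $q_1,\dots,q_R\in[X,2X]$, all congruent to $3$ modulo $8$. Their product $q$ satisfies $q/N\asymp(XW)^{-2}$. Choose integers $a_0,\nu$ with $a_0q=1+\nu N$. Then $\nu$ is coprime to $q$.

Since $2$ is a nonresidue modulo $q_i$, there are $c_i\in\{1,2\}$ and $0<x_i<q_i$ with

$$\nu x_i^2(q/q_i)\equiv c_i\pmod{q_i}.$$

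Put $n_0=q$ and $n_i=x_iq/q_i$ for $i\ge1$. For $t\in\mathbb Z^{R+1}$ define

$$n(t)=\sum_{i=0}^Rt_in_i,\qquad Q(t)=\sum_{i=1}^R\frac{c_it_i^2}{q_i}.$$

We have $a_0/N=\nu/q+1/(qN)$. Also, $q$ divides $n_0^2$ and each $n_in_j$ with $i\ne j$. Therefore

$$\frac{a_0n(t)^2}{N}\equiv Q(t)+\frac{n(t)^2}{qN}\pmod1. \tag{6}$$

The map $t\mapsto n(t)\bmod N$ is injective on the box

$$|t_0|\le W^2/2,\qquad|t_i|<X/2\quad(1\le i\le R). \tag{7}$$

To see this, let $t$ be a difference of two points of the box with $N\mid n(t)$. Since $|n(t)|\le(W^2+RX)q<N$, we have $n(t)=0$. Reducing modulo $q_i$ gives $t_i=0$ for $i\ge1$, and then $t_0=0$.

Define

$$E=\{n(t):t_0\text{ odd},\ |t_0|<W,\ t_1,\dots,t_R=\pm1\},\qquad g=\frac{\sqrt N}{|E|}\mathbf 1_E .$$

The stated size of $E$ and the two norm bounds on $g$ follow at once. On $E$, the form $Q$ has the constant value $Q_0=\sum_ic_i/q_i$.

*Step 2: the ghost and its echo.* Let $L=\sqrt{X/(32R)}$. Transfer the function

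$$\Big(1-\frac{|t_0|}{LW}\Big)_+\prod_{i=1}^R\Big(1-\frac{|t_i|}{L}\Big)_+$$

to $\mathbb Z_N$ by $t\mapsto n(t)$, and normalize it to a unit vector $\psi$. Its autocorrelation $A(n)=\sum_m\psi(m+n)\psi(m)$ takes values in $[0,1]$. It is supported on the points $n(t)$ with $|t_0|\le2LW$ and $|t_i|\le2L$, a box contained in (7).

Before normalization, a shift by an element of $E$ changes the function by $O(1/L)$ at $O(L^{R+1}W)$ points. The squared norm of the function is $\asymp L^{R+1}W$. Thus

$$1-A(n)=\tfrac12\|\psi(\cdot+n)-\psi\|_2^2\lesssim1/X\qquad(n\in E). \tag{8}$$

We also have $A(n)=\sum_b\pi_b\chi(bn/N)$ with $\pi_b=|\hat\psi(b)|^2$, where the Fourier transform is unitary. In particular $\sum_b\pi_b=1$.

Let $(p_\alpha)$ be the law of a sum of $R$ independent uniform integers from $[-X,X]$. Put $D(\xi)=\sum_\alpha p_\alpha\chi(\alpha\xi)$. This is a power of a normalized Dirichlet kernel, so it is real, bounded by one in modulus, and satisfies

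$$D(\xi)\ge1-O(X^2\xi^2),\qquad|D(\xi)|\lesssim(1+X|\xi|)^{-R}\qquad(|\xi|\le\tfrac12).$$

Set $z_{\alpha a_0,\,b}=p_\alpha\chi(-\alpha Q_0)\pi_b$, with all other entries zero. The residues $\alpha a_0$ are distinct, so $\|z\|_1=1$. The echo is

$$v(n)=N^{-1/2}D(a_0n^2/N-Q_0)\,A(n).$$

By (6), the argument of $D$ at $n(t)$ may be replaced by $\xi=Q(t)-Q_0+n(t)^2/(qN)$. On the support of $A$ we have $Q(t)\le1/4$ and $n(t)^2/(qN)\lesssim1/X$. Hence

$$|\xi|\le\tfrac12,\qquad X\xi\ge\tfrac12(t_1^2+\dots+t_R^2)-2R .$$

The series $\sum(1+t_1^2+\dots+t_R^2)^{-R}$ converges, and $t_0$ takes $O(LW)$ values. This bounds $\|v\|_1$. Since $\|v\|_\infty\le N^{-1/2}$, part 1 follows.

On $E$ we have $\xi=n^2/(qN)\lesssim X^{-2}$. With (8), this gives $g^*v\ge1-C_1/X$ for some $C_1=C_1(R)\ge1$. Taking $\theta=4C_1/X$ completes part 2.

*Step 3: counting the atoms close to $g$.* We use a standard bound for Bohr sets (cf. [16]). If $\rho_0\ge W^{-2}$ and $\rho_1\ge X^{-1}$, then

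$$\#\big\{\beta\in\mathbb Z_N:\|\beta q/N\|_{\mathbb T}\le\rho_0,\ \|\beta n_i/N\|_{\mathbb T}\le\rho_1\ (i\ge1)\big\}\lesssim N\rho_0\rho_1^R. \tag{9}$$

Indeed, let $B$ consist of the $n(t)$ for which $\rho_0|t_0|$ and all $\rho_1|t_i|$, $i\ge1$, are at most $1/(6R+6)$. By (7), $|B|\gtrsim1/(\rho_0\rho_1^R)$. Each $\beta$ counted in (9) has $\operatorname{Re}\sum_{n\in B}\chi(\beta n/N)\ge|B|/2$. By Parseval's identity there are at most $4N/|B|$ such $\beta$.

Write $W=2^J$. Then $E$ is the set of signed sums $\sum_i\pm\ell_i$, each occurring once, where the $\ell_i$ are

$$n_1,\dots,n_R,\ q,\ 2q,\dots,2^{J-1}q .$$

Suppose $|u_{a,b}^*g|\ge1-\lambda$, where $1/X\le\lambda\le1/16$. Then $F(n)=\chi((an^2+bn)/N)$ has mean square distance at most $2\lambda$ on $E$ from some unimodular constant.

Fix $i$, and average over $n'=\sum_{j\ne i}\pm\ell_j$. The mean of $|F(n'+\ell_i)-F(n'-\ell_i)|^2$ is at most $8\lambda$. Since

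$$F(n'+\ell_i)\overline{F(n'-\ell_i)}=\chi\big((4an'\ell_i+2b\ell_i)/N\big),$$

this says that

$$\cos(4\pi b\ell_i/N)\prod_{j\ne i}\cos(8\pi a\ell_i\ell_j/N)\ge1-4\lambda .$$

Each factor has modulus at least $1-4\lambda$, and $|\cos\pi x|\le1-4\|x\|_{\mathbb T}^2$. Therefore

$$\|4b\ell_i/N\|_{\mathbb T}\le\sqrt\lambda,\qquad\|8a\ell_i\ell_j/N\|_{\mathbb T}\le\sqrt\lambda\quad(i\ne j).$$

Now $\sqrt\lambda\le1/4$, and $\|2x\|_{\mathbb T}=2\|x\|_{\mathbb T}$ whenever $\|x\|_{\mathbb T}\le1/4$. Following the generators $2^jq$ gives $\|4bq/N\|_{\mathbb T}\le2\sqrt\lambda/W$. By (9), there are $O(N\lambda^{(R+1)/2}/W)$ choices of $b$.

For $a$, put $\beta=16aq$. The pairs $(n_i,2^jq)$ give $\|\beta n_i/N\|_{\mathbb T}\le1/W\le1/X$. The pairs $(2^iq,2^jq)$ with $i\ne j$ realize every sum $i+j$ from $1$ to $2J-3$. They give $\|\beta q/N\|_{\mathbb T}\le4/W^2$. By (9) and (5), there are $O(X^2)$ choices of $a$.

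The total is $O(X^2N\lambda^{(R+1)/2}/W)$. Taking $\lambda=\theta$ and $\lambda=1/16$, and using (5), proves part 3. ∎

### C. Theorem 1

*Proof.* Expanding $y$ in one orthonormal block shows that $\|s^\star\|_1\le\sqrt N\|y\|_2$. The upper bound then follows from (2).

For the lower bound, take $X=N^{1/(R+98)}$ and determine $W\asymp X^{48}$ from (5). Let $y=v$. Since $z$ is feasible, every solution has $\|s^\star\|_1\le1$. Thus

$$1-\theta/4\le g^*Us^\star\le1-\theta+\theta\|s^\star_\Gamma\|_1 ,$$

so $\|s^\star_\Gamma\|_1\ge3/4$. By Cauchy–Schwarz and Lemma 3,

$$\frac{\|s^\star\|_2}{\|y\|_2}\ge\frac{3}{4|\Gamma|^{1/2}\|v\|_2}\gtrsim X^{-26}N^{1/4}.$$

It remains to choose $R$ large in terms of $\delta$. ∎

### D. Theorem 2

*Proof.* Apply Lemma 2 with $V=\{0\}$. By (3), $\|h\|_2\le2\sqrt K$. Put $\Delta=s^\star-s$, and let $\Delta'$ be its part outside $S$. We have $\|U\Delta\|_2\le2\eta$. Since $\|s^\star\|_1\le\|s\|_1$,

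$$\|\Delta'\|_1\le-\operatorname{Re}\sigma^*\Delta_S=\operatorname{Re}h^*U(\Delta'-\Delta)\le\tfrac1{32}\|\Delta'\|_1+4\sqrt K\eta .$$

This proves the first bound.

Fix indices $k,l$. The independent variables $(u_k^*u_{j_i})(u_{j_i}^*u_l)\mathbf 1\{j_i\ne k,l\}$ have modulus at most $1/N$ and mean $u_k^*u_l/N+O(N^{-2})$. For small $c$, Hoeffding's inequality and a union bound give, w.h.p.,

$$\big|u_k^*U_SU_S^*u_l-(K/N)u_k^*u_l\big|\le N^{-1/2}\qquad\text{for all }k,l\notin S.$$

Write $y'=U\Delta'$ and $T=N^{-1/2}\|\Delta'\|_1^2$. It follows that $\|U_S^*y'\|_2^2\le(K/N)\|y'\|_2^2+T$. Project $U\Delta$ onto the orthogonal complement of the range of $U_S$. By (3),

$$4\eta^2\ge\|y'\|_2^2-2\|U_S^*y'\|_2^2\ge\tfrac12\|y'\|_2^2-2T .$$

Thus $\|y'\|_2^2\lesssim\eta^2+T$. Inequality (2) gives $\|\Delta'\|_2^2\le\|y'\|_2^2+T$, and (3) gives $\|\Delta_S\|_2\le2(2\eta+\|y'\|_2)$. Since $T\le25K\eta^2/\sqrt N$, the second bound follows. ∎

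### E. Theorem 3

*Proof. Step 1: parameters and certificate.* Fix an integer $R\ge300/\delta$. Choose $X$ as follows, and determine the power of two $W$ from (5):

$$\begin{aligned}p=2:&\quad X^{R+26}=K^2/N,& W&\asymp X^{12}N/K;\\ p=\infty:&\quad X^{R+98}=N,& W&\asymp X^{48}.\end{aligned}$$

In both cases $X\le N^{\delta/300}$. Also $X$ is at least a fixed positive power of $N$, so $\log N=X^{o(1)}$.

Take the objects of Lemma 3. Let $V$ be spanned by $g$, $v$ and the atoms indexed by $\Gamma_0$. Its dimension satisfies $d\lesssim X^2N/W\lesssim NX^{-10}$. Apply Lemma 2 with $g_0=(1+\theta)g$. Since $H$ is invertible, $S$ is disjoint from $\Gamma_0$, and hence from $\Gamma\subset\Gamma_0$.

On $\Gamma_0$ we have $u_k^*h=(1+\theta)u_k^*g$. Outside $\Gamma_0\cup S$ we have $|u_k^*h|\le\frac{15}{16}(1+\theta)+\frac1{32}\le1$. Using also $v\in V$, we obtain

$$|u_k^*h|\le1+\theta\,\mathbf 1\{k\in\Gamma\}\ \text{ for all }k,\qquad h^*v\ge1+\theta/2. \tag{10}$$

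Decompose $h=g_0+f+m$, where

$$f=U_SH^{-1}\sigma,\qquad m=-PU_SH^{-1}\sigma-\Psi H^{-1}U_S^*g_0 .$$

Then $\|f\|_2\asymp\sqrt K$. Define $\bar m(n)$ to be $\log N$ times the Euclidean norm of row $n$ of $PU_SH^{-1}$, plus $|(\Psi H^{-1}U_S^*g_0)(n)|$. The vector $\bar m$ depends only on the support. We have

$$\mathbb E\|PU_S\|_F^2=Kd/N\lesssim X^2K/W,\qquad\mathbb E\|U_S^*g_0\|_2^2\lesssim K/W .$$

Apply Markov's inequality to these quantities, and Hoeffding's inequality in $\sigma$ to the entries of $m$ and $f$. W.h.p.,

$$\|\bar m\|_2^2\le X^3K/W,\qquad|m(n)|\le\bar m(n)\ \text{ for all }n,\qquad\|f\|_\infty\le\tfrac X2\sqrt{K/N}. \tag{11}$$

*Step 2: a criterion for all minimizers.* We will choose a number $G\ge X^{-42}\sqrt K\eta$, a vector $\zeta$ supported on $S$, and a residual $r$. They will depend only on $S$ and $\sigma$, and will satisfy $\|\zeta\|_2\lesssim\eta$ and $\|r\|_{(p)}\le\eta$. The noise will be

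$$e=U(\zeta+Gz)+r. \tag{12}$$

Then $x=s+\zeta+Gz$ is feasible, since $y=Ux+r$. Define

$$\Lambda=\max_{\|r'\|_{(p)}\le\eta}\operatorname{Re}h^*(r'-r).$$

Every solution satisfies $\|s^\star\|_1\le\|x\|_1$ and $\operatorname{Re}h^*Us^\star\ge\operatorname{Re}h^*Ux-\Lambda$. By (10),

$$\begin{aligned}\theta\|s^\star_\Gamma\|_1&\ge\operatorname{Re}h^*Us^\star-\|s^\star\|_1\\&\ge\theta G/2-\big(\|s+\zeta\|_1-\operatorname{Re}\sigma^*(s+\zeta)_S\big)-\Lambda .\end{aligned}$$

The inequality $|s_j+\zeta_j|\le(|s_j+\zeta_j|^2+|s_j|^2)/(2|s_j|)$ bounds the term in parentheses by $\sum_{j\in S}|\zeta_j|^2/(2|s_j|)$. The magnitudes are independent of $\zeta$, and $\mathbb E|s_j|^{-1}=\sqrt\pi$. By Markov's inequality the sum is at most $X\eta^2$ w.h.p. Therefore

$$\|s^\star_\Gamma\|_1\ge G/2-O(X^2\eta^2+X\Lambda).$$

The assumption $\eta\le N^{-\delta}\sqrt K$ gives $X^2\eta^2=o(G)$. Suppose that $e$ is admissible and that

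$$X\Lambda=o(G). \tag{13}$$

Then $\|s^\star_\Gamma\|_1\ge G/4$. Since $\Gamma$ contains no target,

$$\|s^\star-s\|_2\ge\frac{G}{4|\Gamma|^{1/2}}\ge X^{-44}\frac{\sqrt K}{N^{1/4}}\,\eta .$$

As $X\le N^{\delta/300}$, the theorem follows. It remains to make the choices and to verify admissibility and (13).

*Step 3: the case $p=2$.* Take

$$G=\frac{\eta}{\|v\|_2},\qquad\zeta_S=-\frac{\eta H^{-1}\sigma}{\|f\|_2},\qquad r=\frac{\eta f}{\|f\|_2}.$$

Then $\|\zeta\|_2\lesssim\eta$, and $e=\eta v/\|v\|_2$ is nonrandom with norm $\eta$. Lemma 3 gives $G\gtrsim X^{-7}\sqrt K\eta$. By (11), $\|h-f\|_2^2\lesssim X^3N/W\asymp X^{-9}K$. Hence

$$\Lambda=\eta\Big(\|h\|_2-\frac{\operatorname{Re}h^*f}{\|f\|_2}\Big)\le\frac{\eta\|h-f\|_2^2}{2\|f\|_2}\lesssim X^{-9}\sqrt K\eta .$$

This proves (13).

*Step 4: the case $p=\infty$.* The impulses in $v$ are now too tall, so we cancel them with small changes to the true targets. Set

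$$\varepsilon=\frac\eta{\sqrt N},\qquad\kappa=\frac{\eta}{X\sqrt K},\qquad G=X^{-42}\sqrt K\eta,\qquad w=v-\frac NKU_SU_S^*v .$$

For each $n$, the independent terms $u_{j_i}(n)u_{j_i}^*v$ have mean $v(n)/N$, second moment $\|v\|_2^2/N^2$, and modulus at most $\|v\|_1/N$. Bernstein's inequality, Lemma 3 and $K\ge X^{300}$ give, w.h.p.,

$$\|w\|_\infty\lesssim\sqrt{\frac{\log N}K}\,\|v\|_2+\frac{\log N}K\|v\|_1\lesssim\frac{X^{25}}{\sqrt{NK}} .$$

Thus $\omega_0:=G\|w\|_\infty/\kappa\lesssim X^{-16}\sqrt{K/N}$. Choose

$$\zeta_S=-\kappa H^{-1}\sigma-G(N/K)U_S^*v,\qquad\tilde e:=-U(\zeta+Gz)=\kappa f-Gw .$$

By (11), $\|\tilde e\|_\infty\le\varepsilon$. By (3), $\|\zeta\|_2\lesssim\|\tilde e\|_2+G\|v\|_2\lesssim\eta$.

Let $\beta_n=\max(\bar m(n),\omega_0)$, which does not depend on $\sigma$. Call $n$ *good* if $n\notin E$ and $|f(n)|>2\beta_n$, and *bad* otherwise. Put $r(n)=\varepsilon h(n)/|h(n)|$ at good samples and $r(n)=0$ at bad ones. By (12), $e=r-\tilde e$.

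At a good sample, both $h(n)$ and $\tilde e(n)$ make an angle of at most $\pi/6$ with $f(n)$. Therefore

$$|e(n)|^2\le\varepsilon^2-\varepsilon|\tilde e(n)|+|\tilde e(n)|^2\le\varepsilon^2 .$$

At a bad sample, $|e(n)|=|\tilde e(n)|\le\varepsilon$. So $e$ is admissible, and

$$\Lambda=\varepsilon\sum_{n\text{ bad}}|h(n)| .$$

To bound this sum, fix a support with $\|H-I\|\le1/3$, so that $\|H^{-1}-I\|\le1/2$. Write $f(n)=\sum_i\gamma_i\sigma_i$. The row $(\gamma_i)$ is within $\frac12\sqrt{K/N}$ in Euclidean norm of row $n$ of $U_S$, whose entries all have modulus $N^{-1/2}$. Hence at least $K/2$ coefficients satisfy $|\gamma_i|\ge1/(4\sqrt N)$.

The characteristic function of $f(n)$ on $\mathbb R^2$ is the product of Bessel functions $\prod_iJ_0(|\gamma_i||\xi|)$. There is an absolute $c_2>0$ with $|J_0(x)|\le(1+c_2x^2)^{-1/4}$. This follows from the expansion $J_0(x)=1-x^2/4+O(x^4)$, the bound $|J_0(x)|<1$ for $x>0$, and the decay $J_0(x)=O(x^{-1/2})$. By Fourier inversion, the density of $f(n)$ is at most

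$$\frac1{4\pi^2}\int_{\mathbb R^2}\Big(1+\frac{c_2|\xi|^2}{16N}\Big)^{-K/8}d\xi\lesssim\frac NK .$$

Consequently $\mathbb P_\sigma\{|f(n)|\le2\beta_n\}\lesssim\min(1,\beta_n^2N/K)$. Use $\min(1,x^2)\le x$ where $\beta_n=\bar m(n)$, and $\min(1,x^2)\le x^2$ where $\beta_n=\omega_0$. For supports satisfying the above bounds on $\bar m$ and $\omega_0$, this gives

$$\mathbb E_\sigma\sum_n\beta_n\mathbf 1\{|f(n)|\le2\beta_n\}\lesssim\sqrt{\frac NK}\,\|\bar m\|_2^2+\frac{N^2\omega_0^3}{K}\lesssim X^{-45}\sqrt{NK}.$$

At a bad sample outside $E$ we have $|h(n)|\le3\beta_n$. By Markov's inequality, these samples contribute at most $X^{-44}\sqrt{NK}$ w.h.p.

Finally, (10) and $UU^*=NI$ give $\|h\|_2\le2\sqrt N$. The samples in $E$ therefore contribute at most $2\sqrt{|E|N}\lesssim X^{24}\sqrt N\le X^{-44}\sqrt{NK}$. Altogether,

$$X\Lambda\lesssim X^{-43}\sqrt K\eta=G/X .$$

This proves (13) and completes the proof. ∎
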